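\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{Navigation with Safety Velocity Cones: An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Berkane's convergence results for the controller that projects a linear nominal velocity onto the tangent cones of the free space. In a Euclidean sphere world we write down every trajectory: it consists of segments aimed at the target and at most one circular arc per obstacle. Reading these pieces backwards shows that the initial conditions not attracted to the target lie in finitely many two-dimensional planes. The target is therefore almost globally asymptotically stable in every sphere world of dimension $n\geq 3$. For $n\leq 2$ this conclusion is false as originally stated. For $n=2$ we prove that it holds exactly when a certain tangency is absent, which is the case for all targets outside finitely many lines. We also give a direct proof of safety and of convergence to the set of equilibria in free spaces with a $C^2$ boundary.
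\end{abstract}

\section{Introduction}
Sphere worlds have been the basic test case for feedback navigation since Koditschek and Rimon \cite{KR} showed how to reach a target in them from almost every initial position. Berkane \cite{B} proposed a reactive law for the same task that needs neither a map nor tuning. The robot heads for the target, and on the boundary of the free space its velocity is projected onto the tangent cone, called the {\it safety velocity cone}. The analysis in \cite{B} passes through a safety theorem and a motion-to-goal theorem to its main conclusion \cite[Theorem 4]{B}: in a sphere world, each obstacle carries one undesired equilibrium, this equilibrium is unstable, and the target is almost globally asymptotically stable.

That proof uses Nagumo's theorem and three results on discontinuous systems from \cite{Cortes}, namely a uniqueness criterion, a Lyapunov theorem and an invariance principle. A second Lyapunov-type function gives instability. The last step infers almost global attraction from the undesired equilibria being unstable and of measure zero. This inference is not valid, because trajectories merge on the boundary and an open set can be collapsed onto a curve. Smaili and Berkane \cite{SB} remark in their introduction that the undesired basins in \cite{B} might not have measure zero, and they go on to study a smoothed law. A similar effect is known for projected gradient descent \cite{NLR}. We know of no earlier complete proof of almost global attraction for the original law with several obstacles.

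Two other lines of work are close to ours. First, the closed loop is a projected dynamical system. Existence and uniqueness for such systems go back to Henry \cite{Henry} and Cornet \cite{Cornet}, and a general treatment that includes gradient flows is given in \cite{HBD}. Second, paths that alternate between straight motion and boundary following are typical of Bug algorithms \cite{LS}, a resemblance noted in \cite{B}. The distance to the target is used to limit the number of avoidance maneuvers in \cite{LS,BBD}. Cheniouni, Berkane and Tayebi \cite{CBT} study a different, continuous law whose planar paths consist of tangents and arcs. They obtain almost global stability in the plane under an assumption on the placement of the obstacles.

\subsection{Contributions of the Paper}
Our proof for sphere worlds (Theorem \ref{th:spheres}) rests on three observations.
\begin{itemize}
\item While sliding on an obstacle, the robot stays in a plane through the target and obeys $\dot\theta=a\sin\theta$ with $a>0$.
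\item Sliding ends at a fixed distance from the target, so no obstacle is used twice.
\item In a plane through the target, there are at most two points at which sliding on a given obstacle can end.
\end{itemize}
The first two give existence, safety, convergence and instability together. The third gives almost global attraction for $n\geq3$. The only analytic tool is Gronwall's inequality, used for uniqueness. No invariance principle, nonsmooth Lyapunov theorem or stable manifold theorem is needed.

The statement of \cite[Theorem 4]{B} does not restrict $n$, and in that generality it is false. We prove all of it for $n\geq 3$. For $n=2$ we prove all of it except almost global attraction, for which we give a necessary and sufficient condition and a counterexample.

We also prove the two supporting results of \cite{B} on $C^2$ free spaces. The motion-to-goal theorem holds as stated. The safety theorem, which allows any $C^1$ nominal law, needs a proviso on finite escape. These two proofs and the uniqueness lemma adapt standard ideas: a boundary layer as in \cite{Filippov} and \cite[Section IV]{B}, the argument of Barbalat's lemma, and the one-sided Lipschitz estimate for prox-regular sets \cite{Cornet,HBD}.

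\subsection{Organization of the Paper and Notation}
Section \ref{sec:solutions} defines the closed loop and proves uniqueness. Section \ref{sec:smooth} treats smooth free spaces. Section \ref{sec:spheres} contains the main proof and does not depend on Section \ref{sec:smooth}. Section \ref{sec:examples} shows that our restrictions are necessary, and Section \ref{sec:conclusion} concludes.

{\bf Notation:} We write $\mathbf{int}(\mathcal A)$, $\partial\mathcal A$ and $\overline{\mathcal A}$ for the interior, boundary and closure of $\mathcal A\subset\R^n$. The open Euclidean ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, and $a^+:=\max(a,0)$. A {\it plane} is always two-dimensional. An equilibrium is {\it almost globally asymptotically stable} if it is stable and attracts all initial conditions outside a set of Lebesgue measure zero.

\section{Filippov solutions and their uniqueness}\label{sec:solutions}
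As in \cite[Section III-C]{B}, the free space $\X\subset\R^n$ is closed and lies on one side of the $C^2$ hypersurface $\partial\X$. We call such a set a {\it $C^2$ free space}. Each $p\in\partial\X$ is then the center of an open ball $\mathcal U$ in which $\X$ is given by $h\leq0$, where $h$ is $C^2$ and $\nabla h\neq0$ on a neighborhood of $\overline{\mathcal U}$. The field $\nu:=\nabla h/\|\nabla h\|$ extends the outward unit normal to $\mathcal U$.

Let $\kappa_0:\R^n\to\R^n$ be a $C^1$ nominal law, and let
\begin{equation}
g(x):=\big(\nu(x)^\top\kappa_0(x)\big)^+\nu(x)
\end{equation}
be its outward part. The controller of \cite{B} for the robot $\dot x=u$ is
\begin{equation}\label{eq:law}
u=\kappa_\X(x):=\begin{cases}\kappa_0(x),&x\in\mathbf{int}(\X),\\ \kappa_0(x)-g(x),&x\in\partial\X.\end{cases}
\end{equation}

\begin{definition}[Filippov solution]
A solution of the closed loop is a locally absolutely continuous curve in $\X$ such that, for almost all $t$,
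\begin{equation}\label{eq:incl}
\dot x=\kappa_0(x)-s\,g(x)\quad\text{for some } s\in[0,1],
\end{equation}
where the last term is absent ($s=0$) if $x\in\mathbf{int}(\X)$.
\end{definition}

This is the inclusion in \cite[Eq.~(16)]{B}. Nothing is lost by asking the curve to lie in $\X$. Indeed, continue \eqref{eq:law} by $\kappa_0-g$ on $\mathcal U\setminus\X$. Then \eqref{eq:incl} is the usual Filippov regularization \cite{Filippov} at points of $\X$, and no solution can cross into $\{h>0\}$, because
\begin{equation}\label{eq:inward}
\nabla h^\top(\kappa_0-g)\leq0\quad\text{on }\mathcal U.
\end{equation}

\begin{lemma}[Uniqueness]\label{lem:unique}
In a $C^2$ free space, two solutions with the same initial condition agree for as long as both exist.
\end{lemma}
\begin{proof}
It suffices to show that solutions $x,y$ that are at the same point $p$ stay together for a short time. This is clear if $p\in\mathbf{int}(\X)$, so let $p\in\partial\X$. For $a\in\partial\X\cap\mathcal U$ and $b\in\X\cap\mathcal U$, Taylor's formula gives
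\[
0\geq h(b)-h(a)\geq\nabla h(a)^\top(b-a)-C_0\|b-a\|^2
\]
with a constant $C_0$. Since $g(a)$ is a bounded non-negative multiple of $\nabla h(a)$, we get $g(a)^\top(b-a)\leq C\|b-a\|^2$ for some $C\geq0$. Apply this to $(a,b)=(x,y)$ when $x\in\partial\X$, and to $(a,b)=(y,x)$ when $y\in\partial\X$. If $L$ is a Lipschitz constant of $\kappa_0$ on $\mathcal U$, then \eqref{eq:incl} yields
\[
(x-y)^\top(\dot x-\dot y)\leq(L+2C)\|x-y\|^2
\]
almost everywhere. Gronwall's inequality gives $x=y$.
\end{proof}

\section{Safety and convergence of the projected controller}
Except in Theorem \ref{th:safety}, the nominal law in this section is
\begin{equation}\label{eq:nominal}
\kappa_0(x)=-k(x-x_d),\quad k>0,\quad x_d\in\mathbf{int}(\X).
\end{equation}
In proofs involving \eqref{eq:nominal}, we translate space and rescale time so that $x_d=0$ and $\kappa_0(x)=-x$.

\subsection{Free Spaces with Smooth Boundaries}\label{sec:smooth}
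\begin{theorem}[Safety]\label{th:safety}
Let $\X$ be a $C^2$ free space and let $\kappa_0$ be $C^1$. From each point of $\X$ there starts a unique maximal solution in $\X$. It is defined for all $t\geq0$ unless it becomes unbounded in finite time.
\end{theorem}
\begin{proof}
Uniqueness is Lemma \ref{lem:unique}, and local existence is clear at interior points. For $p\in\partial\X$ and $\epsilon>0$, consider the Lipschitz equation
\[
\dot x_\epsilon=\kappa_0(x_\epsilon)-s_\epsilon g(x_\epsilon),\quad s_\epsilon:=\min\big(1,h(x_\epsilon)^+/\epsilon\big),
\]
with $x_\epsilon(0)=p$. The speeds are bounded independently of $\epsilon$, so the solutions stay in a compact subset of $\mathcal U$ on a common interval $[0,T]$. By \eqref{eq:inward}, $h(x_\epsilon)\leq\epsilon$. Along a sequence $\epsilon\to0$, we have $x_\epsilon\to x$ uniformly (Arzel\`a--Ascoli) and $s_\epsilon\to s$ weakly in $L^2$, with $0\leq s\leq1$. Then $h(x)\leq0$, and passing to the limit in the integrated equation gives $\dot x=\kappa_0(x)-sg(x)$. At each time with $h(x)<0$, $s_\epsilon$ is eventually zero, so $s=0$ at almost all such times. Thus $x$ is a solution.

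A solution that is bounded on a finite interval $[0,T)$ has bounded speed. It therefore has a limit in $\X$ at $T$, from which it can be continued.
\end{proof}

\begin{theorem}[Motion to Goal]\label{th:goal}
Let $\X$ be a $C^2$ free space and let $\kappa_0$ be given by \eqref{eq:nominal}. Every maximal solution is defined for all $t\geq0$, has non-increasing $\|x-x_d\|$, and converges to the set $\{x_d\}\cup\mathcal E$, where
\[
\mathcal E:=\{x\in\partial\X: x-x_d=\lambda\nu(x)\text{ for some }\lambda<0\}.
\]
Moreover, $x_d$ is locally exponentially stable.
\end{theorem}
\begin{proof}
Let $V:=\|x\|^2/2$. Since $\kappa_0^\top g=\|g\|^2$, \eqref{eq:incl} gives $\|\dot x\|\leq\|x\|$. It also gives $\dot V=-\|\kappa_0\|^2$ in $\mathbf{int}(\X)$ and
\[
\dot V=-\|\kappa_0\|^2+s\|g\|^2\leq-\|\kappa_0-g\|^2
\]
in each $\X\cap\mathcal U$. Hence $\|x\|$ is non-increasing, and the solution exists for all $t\geq0$ by Theorem \ref{th:safety}. For small $\|x(0)\|$ it equals $e^{-t}x(0)$.

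Suppose that $\kappa_\X(p)\neq0$ at a limit point $p$ of the solution. The relevant bound on $\dot V$ is continuous and negative at $p$, so $\dot V\leq-c<0$ in some ball $\mathcal B(p,2\delta)$. After each visit to $\mathcal B(p,\delta)$, the solution stays in $\mathcal B(p,2\delta)$ for a time $\delta/\|x(0)\|$, and $V$ drops by at least $c\delta/\|x(0)\|$. Such visits occur arbitrarily late, which contradicts the convergence of $V$. Hence $\kappa_\X(p)=0$, that is, $p=0$ or $p\in\mathcal E$. A bounded solution approaches the set of its limit points, and the claim follows.
\end{proof}

\subsection{Euclidean Sphere Worlds}\label{sec:spheres}
Let $\Ob_0:=\overline{\mathcal B(c_0,r_0)}$ be the workspace, let $\Ob_i:=\mathcal B(c_i,r_i)$, $1\leq i\leq M$, be the obstacles, and set
\begin{equation}\label{eq:world}
\X:=\Ob_0\setminus(\Ob_1\cup\dots\cup\Ob_M).
\end{equation}
\begin{assumption}\label{as:sep}
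For all $i,j\in\{1,\dots,M\}$, we have $\|c_i-c_0\|+r_i<r_0$ and, if $i\neq j$, $\|c_i-c_j\|>r_i+r_j$.
\end{assumption}
The first inequality is printed in reverse in \cite[Eq.~(23)]{B}. This is a misprint, since the obstacles there are required to lie strictly inside the workspace. The point of $\partial\Ob_i$ farthest from the target is
\begin{equation}
\bar x_i:=c_i+r_i\frac{c_i-x_d}{\|c_i-x_d\|},\quad 1\leq i\leq M.
\end{equation}
Let $\mathcal S_i$ be the longest segment in $\X$ that starts at $\bar x_i$ and points directly away from $x_d$.

\begin{theorem}[Sphere Worlds]\label{th:spheres}
Let $n\geq2$, let $\X$ be the sphere world \eqref{eq:world} under Assumption \ref{as:sep}, and let $\kappa_0$ be given by \eqref{eq:nominal}.
\begin{enumerate}
\item From each point of $\X$ there starts a unique solution, which stays in $\X$ for all $t\geq0$. It either converges to $x_d$ or comes to rest at some $\bar x_i$ in finite time.
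\item Every $\bar x_i$ is an unstable equilibrium, and $x_d$ is locally exponentially stable.
\item The initial conditions not attracted to $x_d$ lie in finitely many planes through $x_d$. In particular, $x_d$ is almost globally asymptotically stable if $n\geq3$.
\item If $n=2$, then $x_d$ is almost globally asymptotically stable if and only if no segment $\mathcal S_i$ touches an obstacle tangentially.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $x_d=0$ is an interior point, $\|c_i\|>r_i$ for $i\geq1$. Put $\ell_i:=(\|c_i\|^2-r_i^2)^{1/2}>0$. Expanding $\|x-c_i\|^2=r_i^2$ gives
\begin{equation}\label{eq:power}
2x^\top(x-c_i)=\|x\|^2-\ell_i^2\quad\text{on }\partial\Ob_i.
\end{equation}
Define the {\it cap} and the {\it rim} of the $i$-th obstacle by
\begin{align*}
\mathcal C_i&:=\{x\in\partial\Ob_i:\|x\|>\ell_i\},\\
\mathcal R_i&:=\{x\in\partial\Ob_i:\|x\|=\ell_i\}.
\end{align*}
By \eqref{eq:power}, the vector $-x$ points into $\Ob_i$ exactly on the cap, and is tangent to $\partial\Ob_i$ exactly on the rim. It never points out of $\Ob_0$, which is convex and contains $0$. Thus $\kappa_\X(x)=-x$ off the caps. We build the solution from two kinds of motion.

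{\it Segments.} From a point $y\in\X$ on no cap, follow $e^{-t}y$ until it first meets a cap, or forever if it meets none. This path can enter an obstacle only through its cap, so it stays in $\X$ and solves $\dot x=\kappa_\X(x)$.

{\it Arcs.} Write a point of $\mathcal C_i$ as
\[
x=c_i+r_i(v\cos\theta+w\sin\theta),\quad v:=c_i/\|c_i\|,
\]
with a unit vector $w\perp v$ and $\theta\in[0,\pi]$. Since $x^\top(x-c_i)=r_i(r_i+\|c_i\|\cos\theta)$, the cap is given by $\theta<\theta_i$ and the rim by $\theta=\theta_i$, where $\theta_i:=\arccos(-r_i/\|c_i\|)\in(\pi/2,\pi)$. On the cap, $\kappa_\X(x)$ is the tangential part of $-x$. As $x-c_i$ is normal, this is also the tangential part of $-c_i$, namely
\[
\kappa_\X(x)=\|c_i\|\sin\theta\,(-v\sin\theta+w\cos\theta).
\]
We therefore solve $\dot x=\kappa_\X(x)$ by keeping $w$ fixed and setting
\begin{equation}\label{eq:theta}
\dot\theta=(\|c_i\|/r_i)\sin\theta.
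\end{equation}
The value $\theta=0$ is the equilibrium $\bar x_i$. From any other point of the cap, $\theta$ increases to $\theta_i$ in finite time. The arc then ends at a point $p\in\mathcal R_i$, and it lies in the plane $\mathrm{span}(v,w)=\mathrm{span}(c_i,p)$. Since $p$ is on no cap, a segment follows.

{\it Item 1.} Concatenate these motions. The norm $\|x\|$ never increases, because on an arc $\|x\|^2=\|c_i\|^2+r_i^2+2r_i\|c_i\|\cos\theta$. After an arc on $\mathcal C_i$ we have $\|x\|\leq\ell_i$, so $\mathcal C_i$ is never met again. After at most $M$ arcs, the curve therefore either follows a segment to $0$ or comes to rest at some $\bar x_i$. It is a solution for all $t\geq0$, and by Lemma \ref{lem:unique} it is the only one.

{\it Item 2.} By \eqref{eq:theta}, points of $\mathcal C_i$ arbitrarily close to $\bar x_i$ are carried to the rim, which is at distance more than $r_i$ from $\bar x_i$. For small $\|x(0)\|$ the solution is $e^{-t}x(0)$.

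{\it Item 3.} Suppose that a solution stops at $\bar x_i$ after arcs on the obstacles $j_1,\dots,j_m$, in this order, where $0\leq m\leq M$. There are finitely many lists $(j_1,\dots,j_m,i)$, so fix one. Let $p_q\in\mathcal R_{j_q}$ be the endpoint of the $q$-th arc and $\mathcal P_q:=\mathrm{span}(c_{j_q},p_q)$ its plane. Also fix a plane $\mathcal P_{m+1}$ through $0$ and $\bar x_i$. A segment only rescales the position, so
\[
x(0)\in\mathcal P_1,\qquad p_q\in\mathcal P_{q+1}\cap\mathcal R_{j_q}\quad(1\leq q\leq m).
\]
A plane through $0$ meets a rim $\mathcal R_j$ in at most two points. Indeed, by \eqref{eq:power} these points satisfy $\|x\|=\ell_j$, which defines a circle in the plane, and $c_j^\top x=\ell_j^2>0$, which defines a line or the empty set. Hence $\mathcal P_{q+1}$ leaves at most two choices for $p_q$, and so for $\mathcal P_q$. Going backwards from $\mathcal P_{m+1}$, we find at most $2^m$ choices for $\mathcal P_1$. Finitely many planes have measure zero when $n\geq3$.

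{\it Item 4.} In the notation above, $p_m\in\mathcal S_i\cap\mathcal R_{j_m}$ whenever $m\geq1$. If no $\mathcal S_i$ meets a rim, then $m=0$, so every initial condition not attracted to $0$ lies in the null set $\bigcup_i\mathcal S_i$.

Conversely, let $p\in\mathcal S_i\cap\mathcal R_j$, and let $\mathcal A\subset\mathcal C_j$ be the open arc from $\bar x_j$ to $p$. Every point of $\mathcal A$ slides to $p$ and then follows $\mathcal S_i$ to $\bar x_i$. It meets no cap on the way from $p$ until $\bar x_i$, because $\mathcal S_i\subset\X$. By Assumption \ref{as:sep}, for small $\delta>0$ each point $\lambda y$ with $y\in\mathcal A$ and $1<\lambda<1+\delta$ lies in $\mathbf{int}(\X)$ and moves straight to $y$. Rays from $0$ cross $\mathcal A$ transversally, so for $n=2$ these points form a non-empty open set attracted to $\bar x_i$.
\end{proof}

The tangency in item 4 forces $x_d$ onto a line that passes through the center of one obstacle and is tangent to another. There are at most $2M(M-1)$ such lines. In a given planar sphere world, almost global asymptotic stability thus holds for every target off these lines, and for every target if $M=1$.

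\section{Counterexamples}\label{sec:examples}
The following examples show that each departure from the statements of \cite{B} is necessary.

\subsection{Sphere Worlds of Dimension One and Two}
Take $n=2$, $x_d=c_0=0$, $r_0=10$, and two obstacles of radius $1$ centered at $c_1=(2,0)$ and $c_2=(6,1)$. Assumption \ref{as:sep} holds, and $\mathcal S_1=[3,10]\times\{0\}$ is tangent to the second obstacle at $(6,0)$. Every trajectory that slides along the lower side of that obstacle leaves it at $(6,0)$ and stops at $\bar x_1=(3,0)$. By the proof of item 4, this unstable equilibrium attracts an open set, contrary to \cite[Theorem 4, item 3]{B}.

If $n=1$, there are no arcs, and item 1 and the local exponential stability of $x_d$ hold with the same proof. However, $\mathcal S_i$ is then a whole component of $\X$, and all its points move monotonically to $\bar x_i$. Both instability and almost global attraction fail as soon as $M\geq1$.

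\subsection{Finite Escape for a Nonlinear Nominal Law}
Let $\X=\{x\in\R^2:x_2\leq1\}$ and
\[
\kappa_0(x)=(1+\|x\|^2)\,(x_1-3x_2,\;x_1-2x_2).
\]
This is a time-rescaled stable linear field, so it stabilizes the origin globally when there is no constraint. The closed-loop solution from $(4,1)$ slides along the boundary with $\dot x_1=(2+x_1^2)(x_1-3)$ and escapes in finite time. The proviso in Theorem \ref{th:safety}, which is absent from \cite[Theorem 2]{B}, therefore cannot be dropped. It plays no role for bounded $\X$ or for the law \eqref{eq:nominal}.

\section{Conclusion}\label{sec:conclusion}
With a linear nominal law, the safety velocity cone controller can be integrated explicitly in a sphere world. Safety, convergence and, for $n\geq2$, instability of the undesired equilibria are read off the resulting segments and arcs. Counting the planes of the arcs proves almost global asymptotic stability for $n\geq3$, and in the plane one type of tangency is the only obstruction. The count uses the fact that sliding on a sphere is planar, so other convex obstacles would need a further argument.

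\begin{thebibliography}{99}
\bibitem{KR} D.~E. Koditschek and E.~Rimon, ``Robot navigation functions on manifolds with boundary,'' {\it Adv. Appl. Math.}, vol.~11, pp. 412--442, 1990.
\bibitem{B} S.~Berkane, ``Navigation in unknown environments using safety velocity cones,'' arXiv:2007.06649, 2020.
\bibitem{Cortes} J.~Cort\'es, ``Discontinuous dynamical systems,'' {\it IEEE Control Syst. Mag.}, vol.~28, no.~3, pp. 36--73, 2008.
\bibitem{SB} L.~Smaili and S.~Berkane, ``Real-time sensor-based feedback control for obstacle avoidance in unknown environments,'' arXiv:2403.08614, 2024.
\bibitem{NLR} M.~Nouiehed, J.~D. Lee, and M.~Razaviyayn, ``Convergence to second-order stationarity for constrained non-convex optimization,'' arXiv:1810.02024, 2018.
\bibitem{Henry} C.~Henry, ``An existence theorem for a class of differential equations with multivalued right-hand side,'' {\it J. Math. Anal. Appl.}, vol.~41, pp. 179--186, 1973.
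\bibitem{Cornet} B.~Cornet, ``Existence of slow solutions for a class of differential inclusions,'' {\it J. Math. Anal. Appl.}, vol.~96, pp. 130--147, 1983.
\bibitem{HBD} A.~Hauswirth, S.~Bolognani, and F.~D\"orfler, ``Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization,'' arXiv:1809.04831, 2018.
\bibitem{LS} V.~Lumelsky and A.~Stepanov, ``Dynamic path planning for a mobile automaton with limited information on the environment,'' {\it IEEE Trans. Autom. Control}, vol.~31, no.~11, pp. 1058--1063, 1986.
\bibitem{BBD} S.~Berkane, A.~Bisoffi, and D.~V. Dimarogonas, ``Obstacle avoidance via hybrid feedback,'' arXiv:2102.02883, 2021.
\bibitem{CBT} I.~Cheniouni, S.~Berkane, and A.~Tayebi, ``Safe and quasi-optimal autonomous navigation in environments with convex obstacles,'' arXiv:2308.13425, 2023.
\bibitem{Filippov} A.~F. Filippov, {\it Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
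\end{thebibliography}
\end{document}
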